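\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\lo}{\underline{\xi}}
\newcommand{\pw}{\pi_{\mathrm{WSD}}}
\newcommand{\pd}{\pi_{\mathrm{DB}}}
\newcommand{\pmin}{\pi^{\min}}
\newcommand{\sI}{\mathrm{I}}
\newcommand{\sII}{\mathrm{II}}

\begin{document}

\title{Optimal Spectrum Reservation Contracts:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the contract by which a geo-location database (DB) reserves spectrum for a white space device (WSD) whose scheduled demand is private and has an increasing failure rate. Luo, Gao, and Huang described the optimal contract by a first-order condition, under each of two risk-bearing schemes. We give one short proof for both schemes, based on the fact that the WSD's profit from any contract item is concave in its scheduled demand. We keep two assumptions that the original argument uses tacitly: contracts reserve more than the scheduled demand, and the first-order expression is positive just above that demand. A counterexample shows that the original theorems are false without the first assumption. With neither assumption, the same proof gives the optimum over all feasible contracts. It also shows that, at the optimum, the expected database profit and the network profit are at least as high under DB-bearing-risk as under WSD-bearing-risk.
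\end{abstract}

\begin{IEEEkeywords}
TV White Space Networks, Spectrum Reservation, Contract Theory, Screening
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background and Motivations}

A spectrum broker must commit to an amount of spectrum before it learns how much its customers need. Luo, Gao, and Huang \cite{LGH} studied this problem for TV white spaces, where the broker is a geo-location database and the customer is a white space device (WSD). Their main result \cite[Theorems 1 and 2]{LGH} is a formula for the menu of reservations and fees that maximizes the database's expected profit.

Their derivation passes through four necessary conditions for feasibility, a sufficient condition, and an optimality condition. It then proves that the objective is unimodal, by a second-derivative calculation done separately for chi-square and normal demand, and separately for each scheme. Our aim is a proof that avoids this machinery.

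\subsection{Market Model and Problem}

The WSD has a \emph{scheduled demand} $\xi$, which only it knows, and a \emph{bursty demand} $\varepsilon$, which nobody knows in advance. It pays a fee to have $k$ units reserved. It also pays a wholesale price, either on the units it uses (DB-bearing-risk) or on all $k$ units (WSD-bearing-risk). We ask:
\begin{itemize}
\item \emph{Why is the contract of \cite{LGH} optimal, and among which contracts?}
\end{itemize}

The second half of the question matters, because the theorems of \cite{LGH} are false if read as claims about all feasible contracts. Their derivation uses a formula for the WSD's profit \cite[Propositions 4 and 7]{LGH} that presupposes $k(\xi)>\xi$. We call such contracts \emph{covering}. In Section~\ref{sec:num}, a non-covering contract earns strictly more than the contract of \cite{LGH}.

\subsection{Results and Contributions}

As in \cite{LGH}, we assume throughout that $\xi$ has an increasing failure rate (IFR). The distribution function of $\varepsilon\ge0$ need only be continuously differentiable on $(0,\infty)$. Table~\ref{tab:key} lists the results. There, (A) is the condition that the first-order expression is positive just above the scheduled demand, which the proofs in \cite{LGH} also use.

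\begin{itemize}
\item \emph{A short proof:} Under (A), we prove both theorems of \cite{LGH} at once for covering contracts. The WSD's profit from a fixed item is concave in $\xi$, and its truthful profit under the proposed menu is convex in $\xi$. A common tangent line therefore proves incentive compatibility. A one-sided derivative bounds the profit of every competing contract. We need no characterization of feasible contracts, no envelope identity, no second derivative, and no unimodality.
\item \emph{A correction:} Without (A) or the covering restriction, the same steps give the optimal contract. Types below a threshold, if there are any, reserve exactly their scheduled demand. Under (A), we determine exactly when the contract of \cite{LGH} remains optimal.
\item \emph{A comparison:} For either class of contracts, we prove that DB-bearing-risk gives at least as much expected database profit and network profit as WSD-bearing-risk. In \cite{LGH}, these two rankings are supported by simulations.
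\end{itemize}

\begin{table}[t]
\centering
\caption{Summary of Results (Both Risk-Bearing Schemes)}
\label{tab:key}
\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Contracts} & \textbf{Needs (A)} & \textbf{Optimum} & \textbf{Comparison}\\
\hline\hline
Feasible, covering & Yes & Theorem \ref{thm:main} & Theorem \ref{thm:compare}\\
\hline
All feasible & No & Theorem \ref{thm:all} & Theorem \ref{thm:compare}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work. Sections~\ref{sec:model} and~\ref{sec:integrated} set up the model and the integrated benchmark. Section~\ref{sec:contract} states the results, Section~\ref{sec:num} gives the counterexample, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

The closest work is \cite{LGH}, to which the model and the contract in Theorem~\ref{thm:main} are due. It builds on the supply chain literature. In \cite{CL}, Cachon and Lariviere studied how a demand forecast can be shared credibly. In \cite{OW}, \"Ozer and Wei designed a capacity reservation menu that elicits a buyer's private forecast. In \cite{AM}, Arya and Mittendorf used return policies to elicit a retailer's information, an idea related to our comparison of the two schemes.

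Our tools are classical. Pointwise maximization of a virtual surplus goes back to Mussa and Rosen \cite{MR} and Myerson \cite{My}, and we share it with \cite{LGH}. In \cite{LT}, Laffont and Tirole worked with the difference between the type and the contracted variable, and implemented the optimum by tangent lines. Our one-sided derivative bound is the first step of the envelope theorem of Milgrom and Segal \cite{MS}. Lemma~\ref{lem:mono} is the simplest case of the comparative statics of Topkis \cite{To}. Factoring the survival function out of a first-order condition is a standard newsvendor device \cite{LP}. We prove what we use from these works. Our contribution is to see that, in this model, concavity in the type gives both feasibility and the profit bound directly, for both schemes.

The WSD's profit has a kink at $k=\xi$, so the usual envelope identity is not available for all contracts. In \cite{CE1}, Carbajal and Ely showed that for non-differentiable valuations a revenue inequality replaces revenue equivalence. In \cite{CE2}, they solved a screening problem of this kind for loss-averse consumers. Proposition~\ref{prop:bound} is an elementary instance of such an inequality, and Theorem~\ref{thm:all} works out its effect on spectrum reservation.

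\section{System Model}\label{sec:model}

\subsection{System Overview}

The database buys spectrum at unit cost $c$ and resells it at the wholesale price $w$. The WSD earns $r$ per unit of scheduled demand served and $s$ per unit of bursty demand served, where $r>s>w>c>0$. Scheduled demand is served first. With reservation $k\ge0$, the \emph{network profit} is therefore
\begin{equation}\label{eq:network}
\Pi(k,\xi)=(r-s)\min\{k,\xi\}+s\,\E_\varepsilon\min\{k,\xi+\varepsilon\}-ck.
\end{equation}

\subsection{Demand Stochasticity and Information Asymmetry}

The scheduled demand $\xi$ is the WSD's private \emph{type}. It has distribution function $F$ and density $f>0$ on a closed interval $X$ with left endpoint $\lo\ge0$. The interval may be unbounded above. The IFR assumption says that
\[
H(\xi)\triangleq\frac{1-F(\xi)}{f(\xi)}\quad\text{is non-increasing.}
\]
In particular, $\E[\xi]-\lo=\E[H(\xi)]\le H(\lo)<\infty$.

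The bursty demand $\varepsilon\ge0$ is independent of $\xi$. Its distribution function $G$ has a continuous derivative $g$ on $(0,\infty)$, and $G(0)>0$ is allowed.\footnote{Theorem~\ref{thm:main} thus applies to a normal $\varepsilon$ as well. Replacing $\varepsilon$ by $\varepsilon^+=\max\{\varepsilon,0\}$ in the formulas of \cite{LGH} shifts the WSD's profit by a constant, and shifts the database's profit by a constant whenever $k\ge\xi$.}

\subsection{Risk-Bearing Scheme}

Besides a reservation fee $p$, the WSD pays $w\min\{k,\xi+\varepsilon\}$ under \emph{DB-bearing-risk} (Scheme I), and $wk$ under \emph{WSD-bearing-risk} (Scheme II). Put $(a,b)=(s-w,0)$ in Scheme I and $(a,b)=(s,w)$ in Scheme II. The WSD's profit is
\begin{equation}\label{eq:wsd}
\begin{aligned}
\pw(k,p,\xi)={}&(r-s)\min\{k,\xi\}\\
&+a\,\E_\varepsilon\min\{k,\xi+\varepsilon\}-bk-p,
\end{aligned}
\end{equation}
and the database's profit is $\pd=\Pi-\pw$. These are the profits of \cite{LGH}, since
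\[
\min\{k,\xi+\varepsilon\}=\min\{k,\xi\}+\min\{\varepsilon,(k-\xi)^+\}.
\]

The form (\ref{eq:wsd}) shows the fact on which the proof rests: \emph{$\pw$ is concave and non-decreasing in $\xi$}, because each minimum is. By bounded convergence, its right derivative in $\xi$ is $R(k-\xi)$, where
\begin{equation}\label{eq:R}
R(z)\triangleq
\begin{cases}
0,& z\le0,\\
r-s+aG(z),& z>0.
\end{cases}
\end{equation}
The function $R$ is non-negative, bounded, and non-decreasing.

\section{Integrated Spectrum Reservation Solution}\label{sec:integrated}

We call $z=k-\xi$ the \emph{margin}. By (\ref{eq:network}), we have $\Pi(\xi+z,\xi)=(r-c)\xi+S(z)$, where
\[
S(z)\triangleq
\begin{cases}
(r-c)z,& z\le0,\\
s\int_0^z[1-G(x)]\dd x-cz,& z>0.
\end{cases}
\]
Let $z^\circ$ be the least $z\ge0$ with $G(z)\ge1-c/s$. The function $S$ is continuous, strictly increasing up to $z^\circ$, and non-increasing afterwards. A single decision maker would thus reserve $\xi+z^\circ$.

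\section{Decentralized Spectrum Reservation by Contract}\label{sec:contract}

\subsection{Contract Design}

A \emph{contract} is a measurable menu $\{\langle k(\xi),p(\xi)\rangle\}_{\xi\in X}$ with $k\ge0$. We write
\[
v_\eta(\xi)\triangleq\pw(k(\eta),p(\eta),\xi),\qquad U(\xi)\triangleq v_\xi(\xi)
\]
for the profit of type $\xi$ from item $\eta$ and from its own item.

\begin{definition}[Feasible Contract]
A contract is feasible if, for all $\xi,\eta\in X$, it satisfies incentive compatibility (IC), $U(\xi)\ge v_\eta(\xi)$, and individual rationality (IR), $U(\xi)\ge\pmin$. Here $\pmin$ is a given constant.
\end{definition}

\begin{definition}[Covering and Optimal Contracts]
A contract is covering if $k(\xi)>\xi$ for almost every $\xi$. A contract is optimal in a class if it belongs to the class and maximizes $\E[\pd(k(\xi),p(\xi),\xi)]$ over the class.
\end{definition}

For a measurable margin function $z(\cdot)$, define
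\begin{equation}\label{eq:rent}
U_z(\xi)\triangleq\pmin+\int_{\lo}^{\xi}R(z(x))\dd x.
\end{equation}
Let $\Psi[z]$ be the contract with these margins and with $U=U_z$:
\begin{equation}\label{eq:fee}
k(\xi)=\xi+z(\xi),\quad p(\xi)=\pw(k(\xi),0,\xi)-U_z(\xi).
\end{equation}
For positive margins, (\ref{eq:rent}) reads
\[
U_z(\xi)=\pmin+(r-s)(\xi-\lo)+a\int_{\lo}^{\xi}G(k(x)-x)\dd x,
\]
so (\ref{eq:fee}) is exactly the fee in \cite[Theorems 1 and 2]{LGH}.

\subsection{Feasibility}

\begin{proposition}[Common Tangent]\label{prop:tangent}
If $z(\cdot)$ is non-negative and non-decreasing, then $\Psi[z]$ is feasible.
\end{proposition}

The reason is that $U_z$ is convex, each $v_\eta$ is concave, and one line through their common point separates them.

\subsection{Optimality}

Define the \emph{virtual surplus}
\[
\phi(z,\xi)\triangleq S(z)-H(\xi)R(z).
\]

\begin{proposition}[Profit Bound]\label{prop:bound}
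A feasible contract with margins $z(\xi)=k(\xi)-\xi$ satisfies $U\ge U_z$ and
\begin{equation}\label{eq:bound}
\E[\pd]\le(r-c)\E[\xi]-\pmin+\E[\phi(z(\xi),\xi)].
\end{equation}
Equality holds in (\ref{eq:bound}) if $U=U_z$.
\end{proposition}

It remains to maximize $\phi$ for each type. The next lemma makes the resulting margins non-decreasing, whatever the shape of $\phi$.

\begin{lemma}[Ordering of Maximizers]\label{lem:mono}
Let real functions $\phi_1,\phi_2$ on a set $Z\subseteq\RR$ have smallest maximizers $z_1,z_2$. If $\phi_2-\phi_1$ is non-decreasing, then $z_1\le z_2$.
\end{lemma}

For $z>0$, the derivative of $\phi$ in $z$ is
\[
D(z,\xi)\triangleq s[1-G(z)]-c-aH(\xi)g(z).
\]
The first-order condition of \cite{LGH}, in either scheme, is
\begin{equation}\label{eq:foc}
D(z,\xi)=0,\qquad z=k(\xi)-\xi.
\end{equation}
We use the following condition.
\begin{itemize}
\item[(A)] For each $\xi\in X$, $D(z,\xi)>0$ for all small enough $z>0$.
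\end{itemize}
The proofs in \cite{LGH} start from the stronger condition $D(0+,\xi)=s-c$. It holds whenever $G(0)=g(0+)=0$, for example for a chi-square law with more than two degrees of freedom. We can now state the main result of \cite{LGH} with its assumptions made explicit.

\begin{theorem}\label{thm:main}
Assume (A). In either scheme, $\phi(\cdot,\xi)$ has a smallest maximizer $z^*(\xi)$ on $(0,\infty)$, and the following hold.
\begin{enumerate}
\item The margin $z^*(\xi)$ solves (\ref{eq:foc}), and $\Psi[z^*]$ is optimal among feasible covering contracts.
\item If $g>0$ and $g/(1-G)$ is non-decreasing on $(0,\infty)$, then $z^*(\xi)$ is the only positive solution of (\ref{eq:foc}), and every optimal contract in this class equals $\Psi[z^*]$ almost everywhere.
\end{enumerate}
The hypothesis of part 2 holds for normal laws and for chi-square laws with at least two degrees of freedom.
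\end{theorem}

Under the hypothesis of part 2, the proof also shows that (A) holds whenever (\ref{eq:foc}) has a positive solution for every type. In that case, (A) only asks that the formula of \cite{LGH} produce positive margins.

\subsection{Optimality among All Feasible Contracts}

The slope $R$ jumps at zero. Any positive margin, however small, makes the WSD's profit grow at a rate of at least $r-s$, and the database pays for this growth at every higher type. A zero margin avoids that cost.

\begin{theorem}\label{thm:all}
In either scheme, with or without (A), $\phi(\cdot,\xi)$ has a smallest maximizer $\hat z(\xi)$ on $\RR$, and the following hold.
\begin{enumerate}
\item The margin $\hat z(\xi)$ is non-decreasing in $\xi$, and is either zero or a positive solution of (\ref{eq:foc}). The contract $\Psi[\hat z]$ is optimal among all feasible contracts.
\item Assume (A), and put $m(\xi)\triangleq\phi(z^*(\xi),\xi)$. Then $\hat z=z^*$ where $m>0$, and $\hat z=0$ elsewhere. The contract $\Psi[z^*]$ is optimal among all feasible contracts if and only if $m(\xi)\ge0$ for every type $\xi>\lo$.
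\end{enumerate}
\end{theorem}

\subsection{Comparison}

\begin{theorem}\label{thm:compare}
Let $z_{\sI}$ and $z_{\sII}$ be the margins for the two schemes, both from Theorem~\ref{thm:all}, or both from Theorem~\ref{thm:main} when (A) holds in both schemes. Then $z_{\sII}\le z_{\sI}\le z^\circ$. The expected database profit, and the network profit at each type, are at least as high in Scheme I as in Scheme II. For the contracts of Theorem~\ref{thm:main} with $g>0$ on $(0,\infty)$, both expected profits are strictly higher in Scheme I.
\end{theorem}

For the contracts of Theorem~\ref{thm:main}, the ordering of reservations appears in \cite[Lemma 3]{LGH}. The ordering of profits needs no risk aversion. It holds because the slope $R$ is smaller in Scheme I, so the database gives up less profit to learn $\xi$.

\section{Numerical Results}\label{sec:num}

We now show that the word ``covering'' cannot be removed from Theorem~\ref{thm:main}. As in the simulations of \cite{LGH}, take $r=1$, $s=0.8$, $w=0.5$, $c=0.2$, and a chi-square $\varepsilon$ with mean $30$. Then (A) holds. Let $\pmin=0$. For every $z>0$,
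\begin{equation}\label{eq:18}
S(z)\le(s-c)\,\E\min\{\varepsilon,z\}\le18.
\end{equation}

\subsection{Uniform Scheduled Demand}

Let $\xi$ be uniform on $[0,200]$, which is an IFR law. Under $\Psi[z^*]$, the network profit is at most $0.8\xi+18$ and the WSD keeps at least $0.2\xi$. The expected database profit is thus at most $78$.

Now offer $k(\eta)=\eta$ and $p(\eta)=0.49\eta$. By (\ref{eq:wsd}), in either scheme, $v_\eta(\xi)$ has slope $0.01$ in $\eta$ for $\eta<\xi$, and slope at most $-0.19$ for $\eta>\xi$. Every type strictly prefers its own item and earns $0.01\xi\ge0$, so the contract is feasible. The database earns $0.79\xi$, whose mean is $79>78$.

\subsection{Normal Scheduled Demand}

Let $\xi$ be normal with mean $30$ and variance $64$, as in \cite{LGH}, and truncate it to $[0,60]$ so that there is a lowest type. Since $14$ lies two standard deviations below the mean, $H(14)>8\cdot0.97/0.054>140$. By (\ref{eq:18}), $m(14)\le18-0.2H(14)<0$. Theorem~\ref{thm:all} shows that $\Psi[z^*]$ is again not optimal among all feasible contracts.

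\section{Conclusion}\label{sec:conclusion}

Concavity of the WSD's profit in its scheduled demand gives a short proof that, under IFR and (A), the contract of \cite{LGH} is optimal among feasible covering contracts. The same proof gives the unrestricted optimum and ranks the two risk-bearing schemes. Without the IFR assumption on $\xi$, the pointwise maximizers need not be monotone, and we have not treated that case.

\appendix

\subsection{Proof for Proposition \ref{prop:tangent}}

\begin{proof}
For all $\xi,\eta\in X$,
\[
v_\eta(\xi)\le U_z(\eta)+R(z(\eta))(\xi-\eta)\le U_z(\xi).
\]
The first inequality holds because $v_\eta$ is concave on $\RR$, with value $U_z(\eta)$ and right derivative $R(z(\eta))$ at $\eta$. The second holds because the integrand in (\ref{eq:rent}) is non-decreasing. This is IC, and $R\ge0$ gives IR.
\end{proof}

\subsection{Proof for Proposition \ref{prop:bound}}

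We use Lebesgue's theorem \cite[Ch.~5]{Ro}: a non-decreasing real function $U$ on $[\alpha,\beta]$ is differentiable almost everywhere, and $\int_\alpha^\beta U'\le U(\beta)-U(\alpha)$.

\begin{proof}
For types $y>x$, IC gives
\[
U(y)-U(x)\ge v_x(y)-v_x(x)\ge0.
\]
So $U$ is non-decreasing. Dividing by $y-x$ and letting $y\downarrow x$ gives $U'(x)\ge R(z(x))$ almost everywhere. With IR at $\lo$, Lebesgue's theorem gives $U\ge U_z$. Exchanging the order of integration of a non-negative function, we get
\[
\begin{aligned}
\E[U_z(\xi)]-\pmin&=\int_X[1-F(x)]R(z(x))\dd x\\
&=\E[H(\xi)R(z(\xi))]<\infty.
\end{aligned}
\]
Now take expectations in $\pd=(r-c)\xi+S(z(\xi))-U(\xi)$. They exist in $[-\infty,\infty)$, since $S$ is bounded above and $U$ is bounded below.
\end{proof}

\subsection{Proof for Lemma \ref{lem:mono}}

\begin{proof}
If $z\in Z$ and $z<z_1$, then $\phi_1(z)<\phi_1(z_1)$. Adding the non-decreasing function $\phi_2-\phi_1$ gives $\phi_2(z)<\phi_2(z_1)$, so $z\ne z_2$.
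\end{proof}

\subsection{Proof for Theorem \ref{thm:main}}

\begin{proof}
On $(0,\infty)$, the differentiable function $\phi(\cdot,\xi)$ is strictly increasing near $0$ by (A), and is non-increasing beyond $z^\circ$. So it has a smallest maximizer $z^*(\xi)\in(0,z^\circ]$, which solves (\ref{eq:foc}). For $\xi<\eta$, the difference
\begin{equation}\label{eq:diff}
\phi(\cdot,\eta)-\phi(\cdot,\xi)=[H(\xi)-H(\eta)]\,R(\cdot)
\end{equation}
is non-decreasing, so $z^*$ is non-decreasing by Lemma~\ref{lem:mono}. By Proposition~\ref{prop:tangent}, $\Psi[z^*]$ is feasible. It attains equality in (\ref{eq:bound}), and its margins maximize the right side of (\ref{eq:bound}) over all positive margins. This proves part 1.

For part 2, $g>0$ implies $G<1$, and
\[
\frac{D(z,\xi)}{1-G(z)}=s-\frac{c}{1-G(z)}-aH(\xi)\frac{g(z)}{1-G(z)}
\]
is strictly decreasing in $z$. Hence $D(\cdot,\xi)$ has at most one positive root, and is positive to the left of it. In particular, $z^*(\xi)$ is the only maximizer on $(0,\infty)$. By Proposition~\ref{prop:bound}, any optimal contract in the class must then have $z=z^*$, and consequently $U=U_{z^*}$, almost everywhere. These determine its reservations and fees.

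Finally,
\[
\frac{1-G(z)}{g(z)}=\int_0^\infty\frac{g(z+t)}{g(z)}\dd t.
\]
The integrand is $e^{-t(2z-2\mu+t)/(2\sigma^2)}$ for the normal law $N(\mu,\sigma^2)$, and $(1+t/z)^{n/2-1}e^{-t/2}$ for the chi-square law with $n\ge2$ degrees of freedom. Both are non-increasing in $z$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:all}}

\begin{proof}
We have $\phi(z,\xi)=(r-c)z$ for $z\le0$. The function $\phi(\cdot,\xi)$ is continuous on $(0,\infty)$ and non-increasing beyond $z^\circ$. Since $\phi(0+,\xi)\le0=\phi(0,\xi)$, it is upper semicontinuous. It therefore has a smallest maximizer $\hat z(\xi)\in[0,z^\circ]$, which solves (\ref{eq:foc}) if it is positive. By (\ref{eq:diff}) and Lemma~\ref{lem:mono}, $\hat z$ is non-decreasing. Propositions~\ref{prop:tangent} and~\ref{prop:bound} give part 1, as before.

Under (A), the maximum of $\phi(\cdot,\xi)$ on $\RR$ is $\max\{0,m(\xi)\}$, which gives the formula for $\hat z$. By equality in (\ref{eq:bound}), the expected database profit of $\Psi[\hat z]$ exceeds that of $\Psi[z^*]$ by exactly $\E[\max\{0,-m(\xi)\}]$. The difference (\ref{eq:diff}) is non-negative, so $m$ is non-decreasing. As $f>0$, the excess vanishes if and only if $m(\xi)\ge0$ for every $\xi>\lo$.
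\end{proof}

\subsection{Proof for Theorem \ref{thm:compare}}

\begin{proof}
The difference $\phi_{\sI}(z,\xi)-\phi_{\sII}(z,\xi)$ equals $wH(\xi)G(z)$ for $z>0$, and zero otherwise. It is non-negative, so equality in (\ref{eq:bound}) orders the expected database profits. It is non-decreasing in $z$, so Lemma~\ref{lem:mono} gives $z_{\sII}\le z_{\sI}$. We saw above that $z_{\sI}\le z^\circ$, and $S$ is strictly increasing up to $z^\circ$. This orders the network profits.

Now take the contracts of Theorem~\ref{thm:main} with $g>0$. For almost every type, $H(\xi)>0$. Then $\phi_{\sI}>\phi_{\sII}$ on $(0,\infty)$, so the database ranking is strict. Also $D_{\sI}-D_{\sII}=wHg>0$, so the two first-order conditions have no common positive root. Hence $z_{\sII}(\xi)<z_{\sI}(\xi)$, and the network ranking is strict.
\end{proof}

\end{document}
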